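\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\mathsf T}

\title{A quadratic lower bound for symmetric Fourier transforms\\ in unbounded dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) of data with crystallographic symmetry maps $m$ independent samples to $m$ independent Fourier coefficients, where $m$ is the number of grid orbits. We show that, when the dimension is unrestricted, this map has in general no subquadratic algorithm. For every power of two $m\ge16$ there is a crystallographic group whose finite quotient is a $2$-group acting freely on a $2\times\cdots\times2$ grid with $m$ orbits, and whose symmetric DFT requires at least $m(m-2)/8$ arithmetic operations. The bound is unconditional and allows arbitrary complex constants. For linear algorithms with any fixed relative error in $(0,1)$, the worst-case number of additions has order $m^2/\log m$ along powers of two. Both lower bounds follow from a universality theorem: suitably normalized blocks of symmetric DFT matrices are dense in the orthogonal group $O(m/2)$. The dimension of the examples is extremely large compared with $m$, so the results do not restrict algorithms for a fixed dimension.
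\end{abstract}

\section{Introduction}

The fast Fourier transform (FFT) evaluates the DFT on a grid of $D$ points in $O(D\log D)$ operations. If the data are invariant under a crystallographic group, they are determined by one sample from each of the $m$ orbits on the grid, and their spectrum also has $m$ degrees of freedom. The transform is then an $m\times m$ matrix, which can be applied directly with $m(m-1)$ additions. Ideally, a symmetric FFT would apply it at about the cost $O(m\log m)$ of an ordinary FFT of the same size.

Algorithms of this kind have a long history. Ten Eyck \cite{TenEyck} and Bricogne \cite{Bricogne} combined space-group symmetry with the Cooley--Tukey factorization, and Swarztrauber \cite{Swarz} treated symmetric sequences. Kudlicki, Rowicka, and Otwinowski \cite{KRO} gave nonredundant algorithms for all 230 space groups. In higher dimensions there are structured transforms for symmetric polynomials \cite{HLS} and for weight lattices \cite{Seifert}. Recently, Hou, Jiang, and Tang \cite{HJT} formulated a symmetric FFT (SFFT) for crystallographic groups of arbitrary dimension. They generate the finite symmetry group along a composition series, reduce the transform recursively over orbits of subgrids, and derive speedup factors for a fixed group as the grid is refined.

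A formulation for all dimensions raises the question of how far such reductions can go. Could a better recursion reach $O(m\log m)$, or at least $o(m^2)$, for every group? The familiar difficulties are special positions and grids that do not factor, so one might expect a positive answer for solvable groups acting freely on radix-2 grids. The classical lower bounds for Fourier transforms do not decide this question. They have order $m\log m$, and they assume bounded constants \cite{Morg} or unitary gates \cite{Ailon}. With unrestricted constants, a recent preprint computes the ordinary DFT of length $m$ in $o(m\log m)$ operations \cite{OpenAI}. We know of no earlier superlinear lower bound for a crystallographic DFT with unrestricted constants and depth.

In this paper we answer the question negatively, even in the favorable case just described. Our contributions are the following.

\begin{itemize}
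\item \textbf{Universality of the symmetric DFT.}
Let $d\ge8$ be a power of two. Every product of normalized Walsh--Hadamard matrices and diagonal sign matrices of order $d$ occurs, up to the factor $1/\sqrt2$, as a block of a symmetric DFT with $m=2d$ orbits (Theorem~\ref{thm:universal}). The number of orbits does not depend on the length of the product, and the products are dense in $O(d)$. The symmetry group is a $2$-group acting freely on a $2\times\cdots\times2$ grid.

\item \textbf{A quadratic lower bound.}
For every power of two $m\ge16$, one of these transforms needs at least $m(m-2)/8$ arithmetic operations (Theorem~\ref{thm:exact}). In the worst case over all dimensions, no algorithm improves on dense multiplication by more than a constant factor.

\item \textbf{The optimal order at fixed accuracy.}
For fixed $\varepsilon\in(0,1)$ and large powers of two $m$, one of these transforms needs $\Omega_\varepsilon(m^2/\log m)$ additions in any linear algorithm with relative error $\varepsilon$. This many additions always suffice, up to a constant depending on $\varepsilon$ (Theorem~\ref{thm:approx}).
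\end{itemize}

The dimension of our examples grows like a tower of exponentials in the length of the product. The results are therefore compatible with the fixed-group speedups of \cite{HJT} and with bounds of the form $O(m\log D)$. They show that in such a bound the factor $\log D$ cannot be replaced by any function of $m$ that is $o(m)$.

Several ingredients come from other subjects. The chain in Section~\ref{sec:hadamard} is the one-dimensional cluster state of Raussendorf and Briegel \cite{RB}. The functions in Section~\ref{sec:sign} are of Maiorana--McFarland type \cite{McF}, and studying a DFT through a multiplicative group goes back to Rader \cite{Rader}. Lemma~\ref{lem:dense} is a variant of the universality of the Hadamard and Toffoli gates \cite{Shi}. The counting arguments of Section~\ref{sec:complexity} are standard for generic matrices. The main new step is Proposition~\ref{prop:insert}, which inserts an arbitrary sign matrix between two stages of a symmetric transform while keeping the symmetry affine and the number of orbits fixed.

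Section~\ref{sec:setup} defines the reduced Fourier matrix and the cost model. Section~\ref{sec:chains} carries out the construction over $\F$, and Section~\ref{sec:universal} transfers it to crystallographic groups. Section~\ref{sec:complexity} proves the complexity bounds, and Section~\ref{sec:conclusion} concludes.

\section*{Notations and conventions}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$\cG$, $G$ & Crystallographic group and its quotient by the integer translations\\
$X_{\bm A}$, $D$, $m$ & Index group of the grid, its size, and its number of orbits\\
$F_G$ & Reduced Fourier matrix, of order $m$\\
$\cF_V$ & Normalized Walsh--Hadamard transform on $V=\F^k$\\
$H$ & Matrix of $\cF_V$ for $V=\F^w$, of order $d=2^w$\\
$L$, $L_\varepsilon$ & Exact and approximate linear complexity\\
$\|\cdot\|$, $\|\cdot\|_F$ & Spectral norm and Frobenius norm\\
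\bottomrule
\end{tabular}
\end{center}
A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

\section{Mathematical setup}\label{sec:setup}

\subsection{Orbit bases and the reduced Fourier matrix}

We use the setting of \cite{HJT}. A crystallographic group $\cG$ is a group of affine maps $g=(\bm R_g,\bm t_g)$, with $\bm R_g\in\operatorname{GL}(n,\mathbb Z)$ and $\bm t_g\in\mathbb Q^n$, that contains the integer translations $T$ with finite index. Put $G=\cG/T$. A grid is given by a positive integer diagonal matrix $\bm A$ and a shift $\bm s$. It is \emph{$G$-admissible} if
\[
\bm M_g=\bm A\bm R_g\bm A^{-1},\qquad \bm z_g=(\bm M_g-\bm I_n)\bm s+\bm A\bm t_g
\]
are integral for all $g$. Then $G$ acts on $X_{\bm A}=\mathbb Z^n/\bm A\mathbb Z^n$ by $\Psi_g(\bm x)=\bm M_g\bm x+\bm z_g$. We write $D=|X_{\bm A}|$ and let $m$ be the number of orbits. The \emph{symmetric DFT} is the restriction of
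\[
\hat f(\bm h)=\sum_{\bm x\in X_{\bm A}}f(\bm x)e^{-2\pi i\,\bm h^\tr\bm A^{-1}\bm x}
\]
to the $G$-invariant functions.

\begin{definition}
An operator $S$ on the functions on a finite set $X$ is \emph{monomial} if $(Sf)(x)=c_S(x)f(\tau_Sx)$, where $|c_S|=1$ and $\tau_S$ is a permutation. The orbits of a finite group $K$ of monomial operators are the orbits of the maps $\tau_S$. The group is \emph{free} if $\tau_S$ has no fixed point for any $S\ne I$ in $K$. An \emph{orbit basis} is an orthonormal basis of the $K$-fixed functions in which each function is supported on one orbit.
\end{definition}

The following facts are standard; see, for example, \cite{VdN}.

\begin{lemma}\label{lem:orbit}
An orbit basis exists and is unique up to order and factors of modulus one. If $K$ is free, its fixed space has dimension $|X|/|K|$, and any $|X|/|K|$ orthonormal fixed functions with supports of size $|K|$ form an orbit basis.
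\end{lemma}

\begin{proof}
The restriction of a fixed function to an orbit is fixed, has constant modulus there, and is determined by one of its values. Hence each orbit contributes at most one dimension. If $K$ is free, every orbit has $|K|$ points and supports a nonzero fixed function $\sum_{S\in K}S\delta_x$.
\end{proof}

The DFT conjugates the operators $f\mapsto f\circ\Psi_g$ to monomial operators on the frequencies. Thus the invariant functions and their spectra both have orbit bases with $m$ elements.

\begin{definition}
The \emph{reduced Fourier matrix} $F_G$ is the unitary $m\times m$ matrix of $f\mapsto D^{-1/2}\hat f$ in these orbit bases.
\end{definition}

For linear actions this is the normalized supercharacter table studied in \cite{Super}.

\subsection{Cost model}

\begin{definition}
A \emph{linear circuit} consists of input nodes followed by a sequence of gates. Each gate computes $\alpha u+\beta v$, where $u,v$ are earlier nodes and $\alpha,\beta\in\mathbb C$ are arbitrary. Each output is a scalar multiple of a node. Let $L(B)$ be the least number of gates, or \emph{additions}, needed to apply the matrix $B$, and let
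\[
L_\varepsilon(B)=\min\{L(B'):\|B'-B\|\le\varepsilon\}.
\]
\end{definition}

Each sample of $f$ is a fixed multiple of one input coordinate of $F_G$, and each value of $\hat f$ is a fixed multiple of one output coordinate. Therefore $L(F_G)$ is the cost of obtaining the spectrum from the samples, whatever representatives are chosen. Indexing, phase factors, and precomputation are free.

\begin{remark}\label{rem:nonlinear}
Every straight-line program that applies $B$ exactly, using $+,-,\times,\div$ and complex constants, has at least $L(B)$ operations. Indeed, differentiate all intermediate results at an input where no divisor vanishes. Each operation becomes one linear gate, and the outputs are unchanged.
\end{remark}

\section{Chains of partial Walsh--Hadamard transforms}\label{sec:chains}

All functions and orbit bases in this section are real.

\subsection{Elementary operators and chains}

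For $V=\F^k$, let
\[
(\cF_Vf)(y)=|V|^{-1/2}\sum_{x\in V}(-1)^{x\cdot y}f(x).
\]
This operator is an orthogonal involution. An operator is \emph{elementary} if it has the form
\[
(Sf)(x)=(-1)^{\kappa_S(x)}f(\tau_Sx),
\]
where $\kappa_S:V\to\F$ is affine and $\tau_S$ is an affine bijection. It is a \emph{Pauli operator} if, in addition, $\tau_S$ is a translation.

Conjugation by $\cF_V$ exchanges translation by $t$ with multiplication by $(-1)^{t\cdot x}$, and it replaces a linear substitution by its inverse transpose. It therefore preserves both classes of operators. A tensor product of elementary operators is elementary, and a Pauli operator on a product space is a tensor product of Pauli operators.

\begin{definition}\label{def:chain}
Let $V=V_1\times\cdots\times V_r$ be a product of coordinate spaces over $\F$, called \emph{registers}. Let $\cF_j$ denote the transform on the first $j$ registers. A \emph{chain} on these registers is a $2$-group $K$ of operators with the following properties.
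\begin{enumerate}
\item Each element of $K$ is a tensor product of elementary operators on the registers.
\item For each $0\le j\le r$, the group $K_j=\cF_jK\cF_j$ is free.
\end{enumerate}
Its \emph{width} is $d=|V|/|K|$.
\end{definition}

Let $E_j$ be the fixed space of $K_j$. It has dimension $d$, and the transform on $V_j$ maps $E_{j-1}$ onto $E_j$. We say that the chain \emph{realizes} $(U_1,\dots,U_r)$ if these maps have matrices $U_1,\dots,U_r$ for some choice of orbit bases of $E_0,\dots,E_r$. The full transform $\cF_V:E_0\to E_r$ then has matrix $U_r\cdots U_1$.

\subsection{Hadamard steps}\label{sec:hadamard}

\begin{lemma}\label{lem:cluster}
For $d=2^w$ and every $r\ge1$, there is a chain of width $d$ realizing the sequence $(H,\dots,H)$ of length $r$.
\end{lemma}

\begin{proof}
Take $V_1=\dots=V_r=\F^w$, with variables $x_1,\dots,x_r$, and put $x_{r+1}=0$. Let $K$ be the group of translations of $x_2,\dots,x_r$, conjugated by multiplication by $(-1)^{\sum_kx_k\cdot x_{k+1}}$. It has order $d^{r-1}$, and its elements are the Pauli operators
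\[
(S_tf)(x)=\pm(-1)^{\sum_k(t_{k-1}+t_{k+1})\cdot x_k}f(x+t),\qquad t_0=t_1=t_{r+1}=0.
\]
The operator $\cF_jS_t\cF_j$ translates register $k$ by $t_{k-1}+t_{k+1}$ if $k\le j$, and by $t_k$ if $k>j$. Suppose all these vectors vanish. The conditions for $k=1,\dots,j$ give $t_2=\dots=t_{j+1}=0$ in turn, and the remaining conditions give $t=0$. Hence every $K_j$ is free.

Put $y_{-1}=y_0=0$ and $y_k=x_k+y_{k-2}$. For $\varphi:\F^w\to\mathbb R$ and $0\le j\le r$, define
\begin{align*}
(\mathcal I_j\varphi)(x)&=d^{-(r-1)/2}(-1)^{Q_j(x)}\varphi(x_{j+1}+y_j),\\
Q_j(x)&=\sum_{k=1}^{j-1}y_k\cdot y_{k+1}+y_{j-1}\cdot x_{j+1}+\sum_{k=j+1}^{r}x_k\cdot x_{k+1}.
\end{align*}
The linear map $x\mapsto x_{j+1}+y_j$ is surjective, so $\mathcal I_j$ is an isometry. The image of $\mathcal I_0$ is $E_0$. For $j<r$, the substitution $v\mapsto v+y_j$ gives
\[
d^{-1/2}\sum_v(-1)^{v\cdot(x_{j+1}+y_{j-1}+x_{j+2})}\varphi(v+y_j)
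=(-1)^{y_j\cdot(y_{j+1}+x_{j+2})}(H\varphi)(x_{j+2}+y_{j+1}).
\]
Thus the transform on register $j+1$ sends $\mathcal I_j\varphi$ to $\mathcal I_{j+1}H\varphi$. In particular, the image of $\mathcal I_j$ is $E_j$. The functions $\mathcal I_j\delta_v$, $v\in\F^w$, have supports of size $|K|$, so they form an orbit basis by Lemma~\ref{lem:orbit}. In these bases every step has matrix $H$.
\end{proof}

\subsection{Sign functions as invariant characters}

The next lemma expresses an arbitrary invariant sign function as the restriction of a multiplicative character to an affine subspace.

\begin{lemma}\label{lem:character}
Let $K$ be a free group of elementary operators on $V=\F^k$, and let $\Delta:V\to\{\pm1\}$ be constant on its orbits. There is a finite commutative algebra $\F\oplus J$, with $J$ a nilpotent ideal and unit group $\Gamma=1+J$, that has the following structures.
\begin{enumerate}
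\item An injective affine map $\iota:V\to\Gamma$.
\item A homomorphism $\tau\mapsto\bar\tau$ from the affine group of $V$ to the automorphism group of the algebra, with $\bar\tau\circ\iota=\iota\circ\tau$.
\item A character $\theta:\Gamma\to\{\pm1\}$ with $\theta\circ\iota=\Delta$ and $\theta\circ\bar\tau_S=\theta$ for all $S\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\F[u_0,\dots,u_k]$ modulo all monomials of degree greater than $|V|$, and let $J$ be the ideal generated by the variables. Put
\[
\iota(x)=1+u_0+x_1u_1+\dots+x_ku_k.
\]
If $\tau x=Mx+t$, let $\bar\tau$ be the linear change of variables that acts on the coefficient vectors of linear forms by $(c,x)\mapsto(c,Mx+ct)$. This gives (1) and (2).

We claim that the elements $\iota(x)$ are linearly independent in the $\F$-vector space $\Gamma/\Gamma^2$. A nonempty product of distinct $\iota(x)$ has degree at most $|V|$, so it is unaffected by the truncation. A square in the truncated algebra contains only monomials with even exponents. If the product were such a square, it would therefore be a square in the polynomial ring. This contradicts unique factorization, since the $\iota(x)$ are distinct polynomials of degree one.

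Choose a representative of each orbit. By the claim, some character $\theta_0:\Gamma\to\{\pm1\}$ satisfies $\theta_0(\iota(x))=\Delta(x)$ at the representatives and $\theta_0(\iota(x))=1$ at all other points. The character
\[
\theta=\prod_{S\in K}\theta_0\circ\bar\tau_S
\]
is invariant. Since $K$ is free, for each $x$ exactly one $S$ makes $\tau_Sx$ a representative. Hence $\theta(\iota(x))=\Delta(x)$.
\end{proof}

\subsection{Insertion of a sign step}\label{sec:sign}

\begin{proposition}\label{prop:insert}
Suppose a chain of width $d$ realizes $(U_1,\dots,U_r)$. For every sign matrix $\Delta$ of order $d$ and every $0\le j\le r$, there is a chain of width $d$ realizing
\[
(U_1,\dots,U_j,\Delta,U_{j+1},\dots,U_r).
\]
\end{proposition}

\begin{proof}
The chosen orbit basis of $E_j$ has one element for each orbit of $K_j$. We may thus regard $\Delta$ as multiplication by a sign function on $V$ that is constant on these orbits. Apply Lemma~\ref{lem:character} to $K_j$ and this function.

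Fix a basis of $J$, and identify $\Gamma$ with $J$ by $a\mapsto a-1$. We insert the register $Y=J\times J$ after the first $j$ registers. Let $\cF'$ and $\cF''$ be the transforms on its first and second factor, and let $\Sigma$ exchange the two factors. Then $\cF_Y=\cF'\cF''$ and $\Sigma\cF'\Sigma=\cF''$.

\medskip\noindent\emph{Step 1: an embedding that produces the signs.}
For $f:V\to\mathbb R$ and $a,c\in\Gamma$, define
\[
(\cM f)(x,a,c)=
\begin{cases}
|J|^{-1/2}\,\theta(a)f(x),&ac=\iota(x),\\
0,&\text{otherwise}.
\end{cases}
\]
If $ac=\iota(x)$, then $\theta(a)=\theta(c)\Delta(x)$. Hence $\cM=\Sigma\cM\Delta$. The map $\cB=\cF''\cM$ therefore satisfies
\begin{equation}\label{eq:key}
\cF_Y\cB=\cF'\cM=\cF'\Sigma\cM\Delta=\Sigma\cB\Delta.
\end{equation}
Explicitly, for $a\in\Gamma$ and $b\in J$,
\begin{equation}\label{eq:explicit}
(\cB f)(x,a,b)=|J|^{-1}\theta(a)(-1)^{b\cdot(\iota(x)a^{-1}-1)}f(x).
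\end{equation}

\medskip\noindent\emph{Step 2: the enlarged group.}
For $\lambda\in J$, $\gamma\in\Gamma$, and $S\in K_j$, define
\begin{align*}
(N_\lambda\Phi)(x,a,c)&=(-1)^{\lambda\cdot(ac-\iota(x))}\Phi(x,a,c),\\
(P_\gamma\Phi)(x,a,c)&=\theta(\gamma)\Phi(x,\gamma a,\gamma^{-1}c),\\
(\widetilde S\Phi)(x,a,c)&=(-1)^{\kappa_S(x)}\Phi(\tau_Sx,\bar\tau_Sa,\bar\tau_Sc).
\end{align*}
These formulas give representations of $(J,+)$, $\Gamma$, and $K_j$, and the first two commute. The operators $\widetilde S$ normalize the first group because
\[
\bar\tau_S(a)\bar\tau_S(c)-\iota(\tau_Sx)=\bar\tau_S(ac-\iota(x)).
\]
They normalize the second because $\theta$ is invariant. The products $N_\lambda P_\gamma\widetilde S$ thus form a group $\widetilde K$. The underlying permutation of such a product determines $S$ and $\gamma$, and its signs then determine $\lambda$. So $\widetilde K$ is a $2$-group of order $|K||J|^2$. Direct substitution gives
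\begin{equation}\label{eq:intertwine}
N_\lambda P_\gamma\widetilde S\,\cM=\cM S,\qquad \Sigma\widetilde K\Sigma=\widetilde K.
\end{equation}

Let $\widehat K=\cF''\widetilde K\cF''$. We check that its elements are tensor products of elementary operators on the old registers and on $Y$. For the conjugates of $P_\gamma$ and $\widetilde S$ this holds because $P_\gamma$ and $\widetilde S$ act by separate elementary operators on each $V_k$ and on each factor of $Y$. The operator $N_\lambda$ is the tensor product of a Pauli operator on $V$ and multiplication by $(-1)^{\lambda\cdot(ac-1)}$. Since $ac-1=(a-1)+a(c-1)$, conjugation by $\cF''$ turns the latter factor into
\begin{equation}\label{eq:shear}
\Phi(a,b)\longmapsto(-1)^{\lambda\cdot(a-1)}\Phi(a,b+a^\tr\lambda).
\end{equation}
Here $a^\tr$ is the transpose of multiplication by $a$ on $J$. The vector $a^\tr\lambda$ is an affine function of $a$, so \eqref{eq:shear} is elementary.

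\medskip\noindent\emph{Step 3: freeness at every stage.}
For $0\le k\le r$, the operator $\cT_k=\cF_k\cF_j$ is an involution that transforms some of the old registers. We let it act on the variable $x$ only, and put
\[
\widehat K_k=\cT_k\widehat K\cT_k,\qquad \cB_k=\cT_k\cB\cT_k.
\]
The new chain will be $\widehat K_0$. It has property (1) of Definition~\ref{def:chain} by Step 2. By \eqref{eq:intertwine}, we have $\cF_Y\widehat K\cF_Y=\Sigma\widehat K\Sigma$. The groups in property (2) are therefore
\[
\widehat K_0,\ \dots,\ \widehat K_j,\quad \Sigma\widehat K_j\Sigma,\ \dots,\ \Sigma\widehat K_r\Sigma,
\]
and it suffices to show that each $\widehat K_k$ is free.

For fixed $(a,b)$, the exponent in \eqref{eq:explicit} is affine in $x$. Hence $f\mapsto(\cB_kf)(\cdot,a,b)$ is $|J|^{-1}$ times a Pauli operator. Writing $p=(x,a,b)$, we obtain
\begin{equation}\label{eq:lift}
(\cB_kf)(p)=\pm|J|^{-1}f(\pi_kp),\qquad \pi_kp=x+t_k(a,b),
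\end{equation}
where $t_k:Y\to V$ is some map and the sign does not depend on $f$. Every fiber of $\pi_k$ has $|J|^2$ points.

Let $R\in\widehat K_k$ correspond to $N_\lambda P_\gamma\widetilde S$, and put $S'=\cT_kS\cT_k\in K_k$. By \eqref{eq:intertwine}, $R\cB_k=\cB_kS'$. Applying this identity to delta functions gives $\pi_k\tau_R=\tau_{S'}\pi_k$. Suppose that $\tau_R$ fixes $p=(x,a,b)$. Then $\tau_{S'}$ fixes $\pi_kp$, so $S=I$ by the freeness of $K_k$. Now $\tau_R$ sends the coordinate $a$ to $\gamma a$, so $\gamma=1$. By \eqref{eq:shear} it then sends $b$ to $b+a^\tr\lambda$. Since $a$ is a unit, $\lambda=0$. Thus $R=I$, as required.

\medskip\noindent\emph{Step 4: the step matrices.}
The new width is $|V||J|^2/(|K||J|^2)=d$. By \eqref{eq:lift}, $\cB_k$ is an isometry, and it sends the orbit basis of $E_k$ to fixed functions of $\widehat K_k$ with supports of size $|K||J|^2$. These form an orbit basis by Lemma~\ref{lem:orbit}.

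Use the images under $\cB_k$ at the stages before $Y$ is transformed, and the images under $\Sigma\cB_k$ at the stages after it. The transform on $V_k$ is $\cT_k\cT_{k-1}$. It commutes with $\Sigma$ and satisfies
\[
\cT_k\cT_{k-1}\,\cB_{k-1}=\cB_k\,\cT_k\cT_{k-1},
\]
so its matrix is still $U_k$. The transform on $Y$ has matrix $\Delta$ by \eqref{eq:key}.
\end{proof}

\begin{remark}
The smallest case shows the mechanism. If $V$ is a point and $\Delta=-1$, the algebra is $\F[u_0]/(u_0^2)$ and $\cB1=\frac12(1,-1,-1,-1)^\tr$. This is an eigenvector of the four-point Walsh--Hadamard transform with eigenvalue $-1$. In general, the new register supplies such a sign separately for every orbit.
\end{remark}

\section{Universality of the symmetric DFT}\label{sec:universal}

Let $\mathcal W_d$ be the group generated by $H$ and the sign matrices of order $d=2^w$.

\begin{lemma}\label{lem:dense}
If $d\ge8$, then $\mathcal W_d$ is dense in $O(d)$.
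\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the Lie algebra of the closure of $\mathcal W_d$, and let $e_0,\dots,e_{d-1}$ be the standard basis. The group contains the reflections with normal vectors $e_0$ and $u=He_0=d^{-1/2}(1,\dots,1)^\tr$. Their product rotates the plane spanned by $e_0$ and $u$ through an angle $\alpha$ with $2\cos\alpha=4/d-2$. This number is not an algebraic integer, so the rotation has infinite order. Hence $ue_0^\tr-e_0u^\tr\in\mathfrak g$.

For $k\ne0$, subtract from this element its conjugate by the sign change of coordinate $k$. This gives $e_ke_0^\tr-e_0e_k^\tr\in\mathfrak g$. These matrices and their commutators span $\mathfrak{so}(d)$. Since $\mathcal W_d$ contains a reflection, its closure is $O(d)$.
\end{proof}

\begin{theorem}[Universality]\label{thm:universal}
Let $d=2^w\ge8$ and $U\in\mathcal W_d$. There is a crystallographic group $\cG$, in some dimension $n$, with the following properties.
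\begin{enumerate}
\item Its linear parts are permutation matrices, and $G=\cG/T$ is a $2$-group.
\item The grid $(\bm A,\bm s)=(2\bm I_n,\bm0)$ is $G$-admissible, and $G$ acts freely on it with $m=2d$ orbits.
\item For suitable orbit bases and some $U_0\in O(d)$,
\begin{equation}\label{eq:block}
F_G=\frac1{\sqrt2}\begin{bmatrix}U_0&U_0\\U&-U\end{bmatrix}.
\end{equation}
\end{enumerate}
In particular, the matrices $U$ that occur in this way are dense in $O(d)$.
\end{theorem}

\begin{proof}
Write $U$ as a product of copies of $H$ and sign matrices, with at least one copy of $H$. Lemma~\ref{lem:cluster} and repeated use of Proposition~\ref{prop:insert} give a chain $K$ on a space $V$ whose full transform $E_0\to E_r$ has matrix $U$. Let $f_1,\dots,f_d$ be the chosen orbit basis of $E_0$.

\medskip\noindent\emph{Step 1: removal of the signs.}
On $X=V\times\F$, consider the affine maps
\[
g_S(x,z)=(\tau_Sx,\ z+\kappa_S(x)),\qquad S\in K.
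\]
They form a $2$-group $G_0$ of order $|K|$, which acts freely and hence has $2d$ orbits. Composition with $g_S$ sends $(-1)^zf(x)$ to $(-1)^z(Sf)(x)$. The functions
\[
\phi_i(x,z)=2^{-1/2}|f_i(x)|,\qquad \psi_i(x,z)=2^{-1/2}(-1)^zf_i(x)
\]
are therefore invariant, and the normalized indicator functions of the orbits are $(\phi_i\pm\psi_i)/\sqrt2$.

Let $\zeta$ be the frequency dual to $z$. The transform of $\phi_i$ is supported on $\zeta=0$. The transform of $\psi_i$ is supported on $\zeta=1$, where it equals $\cF_Vf_i$. The transformed group preserves both layers and acts on the layer $\zeta=1$ as $K_r$. Thus the transform of $G_0$-invariant functions has the matrix \eqref{eq:block} in orbit bases.

\medskip\noindent\emph{Step 2: lifting to a crystallographic group.}
Let $n=|X|$, index the standard basis of $\mathbb Z^n$ by $X$, and define the homomorphism $q:\mathbb Z^n\to X$ by $q(\bm e_p)=p$. Write $g\in G_0$ as $p\mapsto M_gp+t_g$. Let $\bm R_g$ be the permutation matrix $\bm e_p\mapsto\bm e_{M_gp}$, so that $q\bm R_g=M_gq$. Then
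\[
\cG=\{(\bm R_g,\tfrac12\bm v):\ g\in G_0,\ \bm v\in\mathbb Z^n,\ q(\bm v)=t_g\}
\]
is a group of isometries. Since $2\mathbb Z^n\subset\ker q$, it contains $T$ with finite index. The grid $(2\bm I_n,\bm0)$ is admissible, with action $\bm x\mapsto\bm R_g\bm x+\bm v$ on $X_{\bm A}=\F^n$.

The map $q$ induces an equivariant linear surjection $\bar q:\F^n\to X$. The group $G$ maps onto $G_0$, and the kernel consists of the translations by $\ker\bar q$. In particular, $G$ is a $2$-group. An element of $G$ that fixes a grid point has trivial image in $G_0$. It is then a translation with a fixed point, so it is the identity. Thus $G$ acts freely, and its orbits are the preimages of the orbits of $G_0$.

The invariant functions on $X_{\bm A}$ are the functions $f\circ\bar q$ with $f$ invariant under $G_0$. The DFT of $f\circ\bar q$ equals $|\ker\bar q|\,\hat f(h)$ at the frequency $\bar q^\tr h$ and vanishes off the image of the injective map $\bar q^\tr$. After normalization, this correspondence preserves orbit bases on both sides. This proves \eqref{eq:block}, and the last assertion follows from Lemma~\ref{lem:dense}.
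\end{proof}

\section{Computational complexity analysis}\label{sec:complexity}

Apply \eqref{eq:block} to the vector $(v,-v)/\sqrt2$ and keep the last $d$ outputs. The result is $Uv$. These two operations use no gates and do not increase the error in the spectral norm. Hence
\begin{equation}\label{eq:reduce}
L(F_G)\ge L(U),\qquad L_\varepsilon(F_G)\ge L_\varepsilon(U).
\end{equation}

\subsection{Exact computation}

\begin{theorem}\label{thm:exact}
For every power of two $m\ge16$, there are a crystallographic group and a grid with properties \textup{(1)} and \textup{(2)} of Theorem~\ref{thm:universal} such that
\[
L(F_G)\ge\frac{m(m-2)}8.
\]
The same bound holds for the number of operations in any straight-line program over $\mathbb C$ for this symmetric DFT. Every reduced Fourier matrix of order $m$ satisfies $L(F_G)\le m(m-1)$.
\end{theorem}

\begin{proof}
The upper bound is dense multiplication. For the lower bound, put $d=m/2$ and $s=d(d-1)/2-1$.

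Every gate is a scalar multiple of a gate of the form $u+\beta v$, after exchanging its arguments if necessary. The scalar can be absorbed into later gates and outputs. A circuit with at most $s$ gates and $d$ outputs is therefore described by one of finitely many wirings and at most $s+d$ complex parameters, and its matrix depends polynomially on these parameters. Let $\mathcal Z\subset\mathbb C^{d\times d}$ be the Zariski closure of $\{B:L(B)\le s\}$. Then
\[
\dim\mathcal Z\le s+d<d(d+1)/2.
\]
Moreover, $\mathcal Z$ is stable under left multiplication by invertible diagonal matrices.

Suppose that $O(d)\subset\mathcal Z$. Then $\mathcal Z$ contains all products $\Lambda W$ with $\Lambda$ positive diagonal and $W\in O(d)$. These form a submanifold of $\mathbb R^{d\times d}$ of dimension $d+d(d-1)/2=d(d+1)/2$. This is impossible, because the real points of $\mathcal Z$ form a set of real dimension at most $\dim\mathcal Z$.

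Thus $O(d)\setminus\mathcal Z$ is a nonempty open subset of $O(d)$. By Lemma~\ref{lem:dense}, it contains some $U\in\mathcal W_d$. Theorem~\ref{thm:universal} and \eqref{eq:reduce} give $L(F_G)\ge d(d-1)/2=m(m-2)/8$. Remark~\ref{rem:nonlinear} extends the bound to straight-line programs.
\end{proof}

\subsection{Computation to fixed accuracy}

We use three known estimates. Here $c,c',C$ denote positive absolute constants.
\begin{enumerate}
\item[(a)] If $M\ge\nu$, then $M$ real polynomials of degree at most $k$ in $\nu$ variables attain at most $(8ekM/\nu)^\nu$ sign patterns in $\{-,0,+\}^M$ \cite{Warren,PR}.
\item[(b)] If $W$ is Haar distributed on $SO(d)$, $d\ge3$, and $\phi$ is $1$-Lipschitz for the Frobenius norm, then $\Pr[\phi(W)\ge\mathbb E\phi+t]\le e^{-cdt^2}$ for $t>0$ \cite[Chapter 5]{Meckes}.
\item[(c)] A random $m\times m$ matrix with independent centered entries in $[-1,1]$ has expected spectral norm at most $C\sqrt m$ \cite[Section 4.4]{Versh}.
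\end{enumerate}

\begin{theorem}\label{thm:approx}
Fix $\varepsilon\in(0,1)$. There are constants $c_\varepsilon,C_\varepsilon>0$ with the following properties.
\begin{enumerate}
\item For every sufficiently large power of two $m$, some crystallographic group and grid with properties \textup{(1)} and \textup{(2)} of Theorem~\ref{thm:universal} satisfy $L_\varepsilon(F_G)\ge c_\varepsilon m^2/\log m$.
\item Every reduced Fourier matrix of order $m\ge2$ satisfies $L_\varepsilon(F_G)\le C_\varepsilon m^2/\log m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1)} Put $d=m/2$, $\eta=(1-\varepsilon)/2$, and $h=\eta/(2\sqrt d)$. Let $s$ be an integer with $d\le s\le d^2$. Suppose that $W\in SO(d)$ and $\|B-W\|\le1-\eta$ for some $B$ with $L(B)\le s$. Then also $\|\operatorname{Re}B-W\|\le1-\eta$. For the Frobenius inner product, this gives
\[
\langle\operatorname{Re}B,W\rangle\ge\eta d,\qquad \|\operatorname{Re}B\|\le2.
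\]
Round the entries of $\operatorname{Re}B$ down to multiples of $h$, and call the result $Y$. Since $\|Y-\operatorname{Re}B\|_F\le\eta\sqrt d/2$, we have
\begin{equation}\label{eq:corr}
\langle Y,W\rangle\ge\eta d/2,\qquad\|Y\|_F\le3\sqrt d.
\end{equation}
For fixed $Y$, the function $\langle Y,\cdot\rangle$ has mean zero on $SO(d)$. By (b), the matrices $W$ satisfying \eqref{eq:corr} have measure at most $e^{-c\eta^2d^2/36}$.

We next count the possible $Y$. Padding the circuit to $s$ gates, we have at most $(s+d)^{2s+d}$ wirings. For each wiring, the entries of $\operatorname{Re}B$ are real polynomials of degree at most $s+1$ in $\nu=2(2s+d)$ variables. The matrix $Y$ is determined by the signs of
\[
\operatorname{Re}B_{ij}-kh,\qquad k\in\mathbb Z,\quad |k|\le2/h+1.
\]
There are $O(d^{5/2}/\eta)$ of these polynomials, and at least $\nu$ of them. By (a), the total number of possible $Y$ is $\exp(O(s\log(d/\eta)))$.

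Take $s=\lfloor c'\eta^2d^2/\log(d/\eta)\rfloor$ with $c'$ small. This lies between $d$ and $d^2$ for large $d$. A union bound then gives some $W\in SO(d)$ with $L_{1-\eta}(W)>s$. Choose $U\in\mathcal W_d$ with $\|U-W\|\le\eta$. Since $\varepsilon+\eta=1-\eta$, we have $L_\varepsilon(U)>s$. Theorem~\ref{thm:universal} and \eqref{eq:reduce} complete the proof of (1).

\medskip\noindent\textbf{(2)} We combine rounding with Lupanov's table method \cite{Lup}. Treating real and imaginary parts separately, it suffices to approximate a real matrix $B$ with $\|B\|\le1$ to within $\varepsilon/2$.

Round its entries independently and without bias to adjacent multiples of $h=\varepsilon/(2C\sqrt m)$. By (c), some outcome $hZ$, with $Z$ integral, satisfies $\|hZ-B\|\le\varepsilon/2$. Since $\sum|B_{ij}|\le m^{3/2}$, we also have $\sum|Z_{ij}|=O(m^2/\varepsilon)$.

Split the inputs into $\lceil m/b\rceil$ blocks of size at most $b=\lceil\frac16\log_2m\rceil$. In each block, compute all integer linear forms whose coefficient vectors have $\ell^1$ norm at most $b$. There are at most $2^b\binom{2b}{b}\le8\sqrt m$ such forms per block, and each costs at most one gate when they are computed in order of increasing norm. If a row of $Z$ has $\ell^1$ norm $\sigma$ on a block, that part of the row is a sum of at most $\sigma/b+1$ tabulated forms. The total cost is $O(m^{3/2}+m^2/(\varepsilon b))$.
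\end{proof}

\begin{remark}
Both theorems also hold for the inverse transform. The transposition principle gives $L(B^\tr)=L(B)$ for invertible square matrices \cite[Chapter 13]{BCS}. Moreover, $F_G^{-1}=\overline{F_G}^{\,\tr}$, and every matrix within distance $\varepsilon<1$ of a unitary matrix is invertible.
\end{remark}

\subsection{The role of the dimension}

The usual stage-by-stage symmetry reduction \cite{Bricogne} applies to our examples, and it shows that their dimension must grow with $m$.

\begin{proposition}\label{prop:upper}
If $G$ is a $2$-group and the grid $(2\bm I_n,\bm0)$ is $G$-admissible, then $L(F_G)\le mn=m\log_2D$.
\end{proposition}

\begin{proof}
The linear parts of $G$ preserve a complete flag in $\F^n$. A linear change of coordinates only permutes the samples and the frequencies, so we may assume that they preserve the span of the first $j$ basis vectors for every $j$. Conjugating the action by the transform on the first $j$ coordinates then gives monomial operators. Hence the partially transformed invariant functions have an orbit basis with $m$ elements. Each of the $m$ coordinates at one stage is a multiple of a single function value, which is a combination of two values from the preceding stage. Each stage therefore costs at most $m$ gates.
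\end{proof}

For a free action, this bound is the radix-2 addition count $D\log_2D$ divided by $|G|$. Our examples thus admit the full speedup $|G|$ over the standard FFT, although their cost is quadratic in the number of independent samples.

By Proposition~\ref{prop:upper}, an example as in Theorem~\ref{thm:exact} must have $n\ge(m-2)/8$. Our construction uses a far larger dimension. If $\dim V=k$, the ideal in Lemma~\ref{lem:character} has dimension $\binom{2^k+k+1}{k+1}-1$. Each sign step therefore increases the dimension at least exponentially.

\section{Conclusion and outlook}\label{sec:conclusion}

We have determined the worst-case order of the cost of the symmetric DFT in terms of the number $m$ of independent samples, for $m$ a power of two and with the dimension unrestricted. It is $\Theta(m^2)$ for exact computation and $\Theta_\varepsilon(m^2/\log m)$ for linear algorithms with fixed relative error $\varepsilon\in(0,1)$. The hard examples have a radix-2 grid, no special positions, and only composition factors of order two. Consequently, no refinement of the SFFT that covers all crystallographic groups, or even all solvable ones, can have a subquadratic cost bound in $m$ alone.

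The main remaining question concerns the size of the examples. For $2$-groups on binary grids, quadratic complexity requires a dimension at least linear in $m$, while our construction gives a tower of exponentials. We do not know whether a dimension polynomial in $m$ suffices. A version of Proposition~\ref{prop:insert} with a much smaller inserted register would be a natural first step.

\end{document}
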